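# Exact Randomized Robust Pricing Is EXP-Complete for Log-Log and Semi-Log Demand with Discrete Budget Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized robust price optimization, a firm chooses a distribution over price vectors to maximize its worst-case expected revenue. Guan and Mišić introduced this problem, characterized when randomization is useful, and handled finite uncertainty sets by double column generation. We show that for log-log and semi-log demand, neither the characterization nor the algorithm can be made efficient in the worst case. Our main result concerns the discrete budget set of their experiments, in which at most Γ parameters move up or down by 30%. Deciding exactly whether randomization improves on deterministic pricing is EXP-complete, even with two prices per product, no complements and bounded price coefficients. Thus no polynomial-time algorithm exists, whether or not P = NP, although the deterministic problem is in NP. In the same setting, computing the optimal revenue to exponentially small error is PSPACE-hard, and beating deterministic pricing can require $2^{\Omega(I)}$ price vectors for $I$ products. For general binary-representable uncertainty sets, with two prices per product and cross-price effects of both signs, approximation within a factor $2^{I^{1-\delta}}$ is PSPACE-hard for every fixed $\delta\in(0,1)$. Independent coin flips achieve a factor $2^I$.

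## 1. Introduction

A firm that prices several products must estimate how each price affects each demand. Robust pricing guards against estimation error by maximizing revenue under the least favorable model in an uncertainty set. Guan and Mišić (2023) showed that the firm can often do much better by drawing its price vector at random. They call this the randomized robust price optimization (RRPO) problem, as opposed to the deterministic (DRPO) problem.

Their paper addresses two questions for finite price sets. The first is whether an instance is *randomization-proof*, meaning that randomization brings no gain. They give a necessary and sufficient condition, which asks for a suitable distribution over demand models. The second is how to compute an optimal strategy. For finite uncertainty sets they use double column generation. In their experiments, with heuristic subroutines, RRPO under log-log and semi-log demand was usually solved faster than DRPO.

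One might therefore hope for a short certificate of randomization-proofness, a compact mixed-integer formulation, or a polynomial bound on the number of generated columns. This paper proves lower bounds against all three. Each result holds for both log-log and semi-log demand, with every price restricted to $\{1,2\}$.

1. **EXP-completeness.** Under the discrete budget set with 30% deviations, deciding randomization-proofness is EXP-complete. This holds even when cross-price coefficients are nonnegative and dominated by bounded own-price coefficients. The decision version of DRPO on the same instances is in NP.

2. **Precision and support size.** On the same class, computing the RRPO value to polynomially many bits is PSPACE-hard. There are also instances in which randomization helps, but only with $2^{\Omega(I)}$ price vectors. Exact double column generation then needs exponentially many separation calls.

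3. **Inapproximability.** For general binary-representable uncertainty sets, with cross-price effects of both signs, it is PSPACE-hard to distinguish no gain from a gain by a factor $2^{I^{1-\delta}}$. The exponent cannot be raised above 1.

Section 2 discusses earlier work, and Section 3 fixes the model. Sections 4 and 5 treat budget sets and binary-representable sets, and Section 6 lists open questions. Complete proofs are in the electronic companion that follows the references.

## 2. Literature review

Three bodies of work bear on our results.

**Randomized robust optimization.** Delage, Kuhn and Wiesemann (2019) study when an ambiguity-averse decision maker gains from randomizing. Delage and Saif (2022) develop two-layer column generation, which Wang, Peura and Wiesemann (2024) adapt to assortments and Guan and Mišić (2023) adapt to pricing. With linear objectives, randomization can make an NP-hard robust problem polynomially solvable (Mastin, Jaillet and Chin 2015, Kawase and Sumita 2019). We find a large change in the opposite direction when the uncertain parameters appear in an exponent.

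**Complexity of robust optimization.** Budget uncertainty is due to Bertsimas and Sim (2004). Goerigk, Lendl and Wulf (2022) show that discrete budgets make several two-stage problems $\Sigma_3^p$-complete, and that further stages lead higher in the polynomial hierarchy. Poss et al. (2026) classify many variants of robust linear and integer programming. Our problem has a single stage and no recourse, and its hardness beyond NP comes from randomization.

**Succinct zero-sum games.** The closest complexity result is that of Feigenbaum, Koller and Shor (1995): computing the value of a zero-sum game whose payoffs are given by a circuit is EXP-hard. Fortnow et al. (2008) study approximation of such games. They place multiplicative approximation in PSPACE and show that it is harder than additive approximation unless the polynomial hierarchy collapses. Zhang and Sandholm (2024) give exponential lower bounds for the double oracle method in specially constructed stochastic and extensive-form games.

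These lower bounds do not directly apply to pricing. A circuit can perform an arbitrary computation on both players' actions. In our main result, the payoff is a sum of $I$ positive log-linear terms, the firm's choices are unconstrained, and nature faces one cardinality constraint. Moreover, every nonzero parameter introduced by a reduction is itself uncertain.

We use several known ideas. The first is to lift a P-complete problem, here Horn satisfiability (Jones and Laaser 1976), to its succinct version (Papadimitriou and Yannakakis 1986). The second is that three-way transportation problems can encode general linear programs (De Loera and Onn 2006); our Lemma 1 is an elementary encoding in that spirit. The third is the quadratic penalty for a Boolean gate (Rosenberg 1975). Section 5 uses the interactive proof of Shamir (1992) in the form due to Shen (1992). Condon et al. (1997) and Feige and Kilian (1997) earlier derived PSPACE-hardness for stochastic problems and games from such protocols.

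## 3. Problem definition

### 3.1. Deterministic and randomized pricing

There are $I$ products and the price set is $\mathcal P=\{1,2\}^I$. A *scenario* is a parameter vector $\mathbf u=(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$. The demand $d_i$ for product $i$ satisfies
$$
\begin{aligned}
\text{(log-log)}\quad&\ln d_i=\alpha_i-\beta_i\ln p_i+\sum_{j\ne i}\gamma_{ij}\ln p_j,\\
\text{(semi-log)}\quad&\ln d_i=\alpha_i-\beta_ip_i+\sum_{j\ne i}\gamma_{ij}p_j .
\end{aligned}
$$
Revenue is $R(\mathbf p,\mathbf u)=\sum_ip_id_i$. For a nonempty finite uncertainty set $\mathcal U$, let
$$
Z^*_{\rm DR}=\max_{\mathbf p\in\mathcal P}\min_{\mathbf u\in\mathcal U}R(\mathbf p,\mathbf u),\qquad
Z^*_{\rm RR}=\max_{\boldsymbol\pi\in\Delta_{\mathcal P}}\min_{\mathbf u\in\mathcal U}\sum_{\mathbf p}\pi_{\mathbf p}R(\mathbf p,\mathbf u).
$$
Here $\Delta_{\mathcal P}$ is the set of distributions on $\mathcal P$, which we call *strategies*. An instance is *randomization-proof* if $Z^*_{\rm RR}=Z^*_{\rm DR}$, and *randomization-receptive* otherwise.

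### 3.2. A common form for the two demand models

Write $x_i=p_i-1$, and let $|x|$ count the ones in a binary vector. Set $(\sigma,b)=(0,2)$ for log-log demand and $(\sigma,b)=(1,e)$ for semi-log demand. Define the *multipliers* $A_i=e^{\alpha_i}$, $B_i=b^{\beta_i}$ and $C_{ij}=b^{\gamma_{ij}}$. In both models, product $i$ earns
$$
2^{x_i}A_i\,B_i^{-(\sigma+x_i)}\prod_{j\ne i}C_{ij}^{\,\sigma+x_j}.\tag{1}
$$

### 3.3. Uncertainty sets

Both families below come from the e-companion of Guan and Mišić (2023). We encode them so that every revenue is a rational number computable in polynomial time.

A **budget instance** consists of a nominal vector $\mathbf u_0$ and an integer $\Gamma$. A scenario is obtained by choosing at most $\Gamma$ coordinates of $\mathbf u_0$ and multiplying each by 0.7 or 1.3. We call these changes *deviations*. Each nominal multiplier is given as the tenth power of a positive rational, so it stays rational after a deviation. The instance is **regular** if, in every scenario and for all $i\neq j$,
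$$
1<\beta_i<4,\qquad \gamma_{ij}\ge0,\qquad \sum_{k\ne i}\gamma_{ik}\le\tfrac12 .
$$

A **binary-representable instance** has $\mathcal U=\{\mathbf F\mathbf z:\mathbf z\text{ binary},\ \mathbf G\mathbf z\le\mathbf h\}$, with $\mathbf G$ and $\mathbf h$ rational. Each entry of $\mathbf F$ is given as the logarithm of a positive rational, in the base used for the corresponding multiplier.

## 4. Hardness under discrete budget uncertainty

### 4.1. Main results

We begin with the deterministic problem, for comparison.

**Proposition 1.** *For budget instances, the worst-case revenue of a given price vector is computable in polynomial time. Hence deciding whether $Z^*_{\rm DR}$ exceeds a given rational is in NP.*

Our main theorem shows how much harder the randomized problem is.

**Theorem 1.** *Under either demand model, deciding whether a budget instance is randomization-proof is EXP-complete. So is deciding whether $Z^*_{\rm RR}$ exceeds a given rational. Both statements remain true for regular instances.*

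Since P ≠ EXP by the time hierarchy theorem, neither problem has a polynomial-time algorithm. Unless NP = EXP, neither answer to either problem has short, efficiently checkable certificates. In particular, the criterion in Theorem 3 of Guan and Mišić cannot then be replaced by one of that kind, and no exact mixed-integer linear formulation of RRPO can be constructed in polynomial time.

The gain from randomization in our reduction may be extremely small, so Theorem 1 concerns exact solution. The next result covers finite precision and the size of strategies.

**Theorem 2.** *The following hold under either demand model.*

*(a) Given a regular budget instance and an integer $N$ in unary, computing $Z^*_{\rm RR}$ within additive error $2^{-N}$ is PSPACE-hard.*

*(b) There is a constant $c>0$ such that, for infinitely many $I$, some regular budget instance with $I$ products is randomization-receptive, yet no strategy using fewer than $2^{cI}$ price vectors has worst-case revenue above $Z^*_{\rm DR}$.*

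Part (b) is optimal up to the value of $c$, because $|\mathcal P|=2^I$. Double column generation adds at most one price vector per separation call. Started from one price vector and run to optimality, it therefore needs $2^{\Omega(I)}$ calls, however ties are broken.

For compact convex uncertainty sets, Theorem 4 of Guan and Mišić shows that $I^2+I+1$ price vectors suffice. Part (b) shows that convexity is essential there.

The reduction has two steps, described in the next two subsections.

### 4.2. From Horn formulas to distributions with uniform marginals

Let $n\ge4$, and let $\Phi$ be a formula on $2^{n-3}$ variables whose clauses have one, two or three literals. It is described by a circuit that decides whether a list of literals is a clause. The formula is *Horn* if every clause has at most one positive literal.

An *address* is an element of $\mathcal A=\{a\in\{0,1\}^{2n}:|a|=n\}$, which we also regard as a subset of $[2n]$. Identify the $2^{n-2}$ literals with the addresses $(y,\mathbf 1-y)$ in which $y\in\{0,1\}^n$ begins with 00. All other addresses are *blank*.

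A triple $s=(a^1,a^2,a^3)\in\mathcal A^3$ is a *test* in each of three cases:

- its nonblank entries, in some order, form a clause of $\Phi$;
- its nonblank entries are a variable and its negation;
- all its entries are blank.

A test with $j\ge1$ nonblank entries has *bonus* $h(s)=2-j$. For every other $s\in\{0,1\}^{6n}$, put $h(s)=0$. A distribution on tests is *balanced* if each of $a^1,a^2,a^3$ is uniform on $\mathcal A$.

**Lemma 1.** *(a) For every truth assignment there is $g:\mathcal A\to\{-1,0,1\}$ with $\sum_ag(a)=0$ such that $h(s)+\sum_kg(a^k)\le0$ for every test $s$, except possibly those formed from violated clauses.*

*(b) If $\Phi$ is Horn and unsatisfiable, some balanced distribution has $\mathbb E h>0$. If in addition every clause has at most two literals, one can take $\mathbb Eh\ge8^{-n}$.*

### 4.3. From tests to prices

The pricing instance contains $6n$ *signal* products. Their price bits form a vector $s=(a^1,a^2,a^3)$, which we call the signal of the price vector.

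**Proposition 2.** *Under either demand model, one can construct from the circuit for $\Phi$, in polynomial time, a regular budget instance and rationals $V$ and $\tau>0$ with the following properties.*

*(i) Some price vector has worst-case revenue $V$.*

*(ii) For every balanced distribution, some strategy has worst-case revenue $V+\tau\,\mathbb Eh$.*

*(iii) For every $g:\mathcal A\to[-1,1]$ with $\sum_ag(a)=0$, there is a distribution $Q$ on $\mathcal U$ such that every price vector $\mathbf p$ with signal $s$ satisfies*
$$
\mathbb E_QR(\mathbf p,\mathbf u)\le
\begin{cases}V+\tau\big(h(s)+\sum_kg(a^k)\big)&\text{if $s$ is a test},\\ V&\text{otherwise.}\end{cases}
$$

The construction uses three high-revenue *checker* products, each responding weakly to one block $a^k$. Against the strategies in (i) and (ii), nature's best response is to spend its entire budget on the checkers, weakening half of the cross-price effects of each. By randomizing over which half it weakens, nature can add any sufficiently small mean-zero function of $a^k$ to a checker's expected revenue. Its mixed strategy can therefore store an exponentially long truth assignment. A network of low-revenue products rewards the firm for choosing a test. The firm gains from randomizing exactly when no assignment passes all tests.

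## 5. Inapproximability under binary-representable uncertainty

Guan and Mišić formulate double column generation for all binary-representable sets. At that level of generality, hardness does not depend on high precision.

**Theorem 3.** *Fix $\delta\in(0,1)$ and either demand model. For binary-representable instances, it is PSPACE-hard to distinguish*
$$
Z^*_{\rm RR}=Z^*_{\rm DR}\qquad\text{from}\qquad Z^*_{\rm RR}>2^{I^{1-\delta}}Z^*_{\rm DR},
$$
*even when $Z^*_{\rm DR}$ is supplied with the input.*

The complexity class is best possible, since multiplicative approximation of succinct games is in PSPACE (Fortnow et al. 2008). The factor is nearly best possible. Choosing each price by a fair coin earns at least $2^{-I}\max_{\mathbf p}R(\mathbf p,\mathbf u)\ge2^{-I}Z^*_{\rm RR}$ in every scenario. By (1), the expected revenue of this strategy is a sum of explicit products, so its worst case is computable with an NP oracle.

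DRPO and both separation problems of double column generation lie in the polynomial hierarchy. Unless that hierarchy equals PSPACE, no polynomial-time method with exact solvers for these three problems approximates $Z^*_{\rm RR}$ within $2^{I^{1-\delta}}$.

The instances in Theorem 3 have cross-price effects of both signs. Some departure from regularity is needed. Under the regularity inequalities, product $i$ earns the most in every scenario when it alone has the low price. The uniform distribution on these $I$ price vectors is then within a factor $I$ of optimal.

## 6. Conclusions

With log-log or semi-log demand and a discrete budget set, allowing randomization turns a problem in NP into an EXP-complete one. This is a worst-case statement about specially constructed instances, and it is consistent with the good performance that Guan and Mišić report.

Two questions remain open for budget instances. We have not determined the complexity of approximating $Z^*_{\rm RR}$ within a constant factor. At exponentially small error, we have shown only that the problem is PSPACE-hard and solvable in exponential time.

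---

# Electronic companion

## EC.1. Omitted proofs

### EC.1.1. Proof of Proposition 1

Fix the price vector. By (1), a deviation multiplies the revenue of one product by a known rational factor. For each parameter, take the minimum of 1 and its two factors. The best use of at most $j$ deviations on product $i$ selects the $j$ smallest of these numbers. Dynamic programming over products and remaining budget then gives the worst case. The price vector itself is the NP certificate. ∎

### EC.1.2. Proof of Lemma 1

*Part (a).* Let $g$ be $-1$ on true literals, $+1$ on false literals and 0 on blanks. It sums to zero. On a satisfied clause with $j$ literals, $\sum_kg(a^k)\le j-2=-h(s)$. On the other two kinds of test, both terms vanish.

*Part (b).* Since $\Phi$ is unsatisfiable, forward chaining derives all the variables of some clause with no positive literal. Make this clause the root of a tree. Below each occurrence of a negative literal, attach a fresh copy of the clause that first derived its variable, and continue recursively. Derivation times decrease along branches, so the tree is finite.

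Each edge pairs a negative occurrence of a variable with a positive one, and each occurrence lies on exactly one edge. Hence each variable occurs equally often with both signs. The total bonus of the clauses in the tree is
$$
2\cdot\#\text{nodes}-2\cdot\#\text{edges}=2.
$$

Let $T\ge1$ be the largest number of occurrences of a literal. Add pairs consisting of a variable and its negation until every literal occurs exactly $T$ times. There are now at most $T2^{n-2}$ nonempty lists of literals, and we give each weight 1. Since $|\mathcal A|\ge2^n$, we can add the empty list with a nonnegative weight that brings the total weight to $W=T|\mathcal A|/3$.

Draw a list with probability proportional to its weight. Assign its entries to distinct positions of a triple uniformly at random, and fill the remaining positions with uniform blanks. In each position, each literal has probability $T/(3W)=1/|\mathcal A|$, and the blanks share the remaining probability equally. The distribution is thus balanced, and $\mathbb Eh=2/W>0$.

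If all clauses have at most two literals, the tree has at most two branches, and no branch derives a variable twice. It then has at most $2^n$ edges. So $T\le2^n$ and $W\le8^n$. ∎

### EC.1.3. Proof of Proposition 2

Fix the constants
$$
B=(6/5)^{10},\quad \lambda=2/B=0.3230\ldots,\quad \mu=(101/100)^{10},\quad \nu=\mu-1=0.1046\ldots,\quad \kappa=2^{-30}.
$$
Every product has nominal multiplier $B_i=B$. Cross-price coefficients that we do not mention are zero. Constants hidden by $O(\cdot)$ are absolute.

**Step 1: Logic products.** A *logic product* $i$ has a weight $c>0$ and a set $J$ of at most two other products as inputs. Its multipliers are $C_{ij}=\mu$ for $j\in J$ and $A_i=cB^\sigma\mu^{-\sigma|J|}$. By (1), its nominal revenue is
$$
c\,\big(1-(1-\lambda)x_i\big)\prod_{j\in J}(1+\nu x_j).\tag{2}
$$
Our encoding requires $c$ to be the tenth power of a rational.

A *sink* is a logic product that is not an input to any product, so its best price is the low one. Sinks can have any positive rational weight $e/f$. Indeed, the expansion of $ef^9$ in base $2^{10}$ writes $e/f=ef^9/f^{10}$ as a sum of polynomially many tenth powers, and we use one copy of the sink for each.

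**Lemma EC.1.** *Let $P(s,w)$ be a rational multilinear quadratic polynomial in the signal bits $s$ and further bits $w$. Suppose the absolute values of its nonconstant coefficients sum to at most $\kappa$. In polynomial time one can construct logic products, with inputs among themselves and the signals, such that:*

*(a) each has nominal revenue below $2^{-16}$ at every price vector;*

*(b) their total nominal revenue, maximized over their own prices, is*
$$
c_0+2^{-20}|s|+\max_wP(s,w),
$$
*where $c_0$ is a rational computable in polynomial time.*

*Proof.* Denote all variables of $P$ by $v_j$, and let $c=2^{-20}=1024\kappa$. For each bit of $w$, create a product with that price bit, weight $c$ and no inputs. For each $v_j$, create a product with price bit $v_j'$, weight $c$ and input $v_j$. By (2), the latter contributes the quadratic term $-2Mv_jv_j'$, where
$$
M=c(1-\lambda)\nu/2\in(36\kappa,37\kappa).
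$$

Obtain $\tilde P$ from $P$ by replacing each negative quadratic term $-\theta v_iv_j$ with $\theta v_iv_j'-\theta v_i$. Up to a constant, we shall realize
$$
\tilde P+c|s|-M\sum_j(v_j+v_j'-1)^2.\tag{3}
$$
Changing $v'$ changes $\tilde P$ by at most $\kappa<M$. So (3) is maximized at $v'=\mathbf 1-v$, where it equals $P+c|s|$. This will prove (b).

The negative quadratic terms of (3) are already present. For each positive term $\theta yy'$, add a sink with inputs $y,y'$ and weight $\theta/\nu^2$. Together these sinks add at most $\kappa/\nu<10\kappa$ to any linear coefficient.

The linear coefficient obtained so far lies in $[0,118\kappa]$ for a signal bit and in $[-700\kappa,0]$ for any other bit. In the multilinear form of (3), the corresponding coefficients lie in $[1059\kappa,1062\kappa]$ and $[35\kappa,38\kappa]$. Each bit thus has a deficit $\theta\in(0,1100\kappa]$. A sink with that bit as its only input and weight $\theta/\nu$ supplies it.

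Finally, no product earns more than $1100\kappa\mu^2/\nu<2^{14}\kappa=2^{-16}$, which proves (a). ∎

**Step 2: Parameters.** From the circuit for $\Phi$, build a NAND circuit with input $s\in\{0,1\}^{6n}$ and four output gates:

- $o_1$ indicates that $s$ is a test or $s=\mathbf 1$;
- $o_2$ and $o_3$ indicate that $h(s)=1$ and $h(s)=-1$, respectively;
- $o_4$ indicates that $s=\mathbf 1$.

Let $m$ be the number of inputs and gates. For a sufficiently large absolute integer constant $L$, put
$$
\varepsilon=\frac{\kappa}{40m},\qquad \zeta=\frac1{Lmn^2},\qquad \omega=1+\zeta,\qquad \tau=\zeta^{4n}.
$$

**Step 3: Signals and checkers.** Each signal product has $\alpha_j=0$ and does not depend on other prices. With $r=B^{-\sigma}$, its nominal revenue is $r-r(1-\lambda)x_j$. Define
$$
\ell=r(1-\lambda)-2^{-20}.
$$

There are three checkers. Checker $k$ has $A_k=A$, chosen below, and $C_{kj}=\omega^{10}$ for each of the $2n$ signals $j$ in block $k$. The budget is
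$$
\Gamma=3(n+1+\sigma).
$$

A *standard scenario* is indexed by $S^1,S^2,S^3\in\mathcal A$. For each checker $k$, it lowers $\alpha_k$, lowers the $n$ cross-price coefficients in $S^k$, and raises $\beta_k$ if $\sigma=1$. This uses the whole budget. At its low price, checker $k$ then earns $\mathcal K(a^k,S^k)$, where
$$
\mathcal K(a,S)=K\omega^{10|a|-3|a\cap S|},\qquad K=A^{0.7}B^{-1.3\sigma}\omega^{17n\sigma}.
$$
By bisection on $A^{1/10}$, choose a rational tenth power $A$ with
$$
\ell\le8.5\,\zeta K\le(1+\zeta)\ell.\tag{4}
$$
Thus $K=\Theta(1/\zeta)$, and $A$ is large.

For $a\in\{0,1\}^{2n}$ with $|a|=j$, and $S$ uniform on $\mathcal A$, let $\varphi(j)=\mathbb E\,\mathcal K(a,S)-\ell j$. This is a hypergeometric sum, computable exactly in polynomial time. Since $\mathbb E|a\cap S|=j/2$, expanding the power of $\omega$ and using (4) gives
$$
\varphi(j)=K+(8.5\zeta K-\ell)j+O(K\zeta^2n^2)=K+O(\zeta n^2).
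$$
For large $L$ it follows that
$$
|\varphi(j)-K|\le\varepsilon/24\qquad(0\le j\le2n).\tag{5}
$$
Set $\chi=3(\varphi(n)-\varphi(2n))$. Then $|\chi|\le\varepsilon/4$, and hence $2\tau+|\chi|\le\varepsilon/2$.

**Step 4: Rewarding tests.** Let $w$ list proposed values of the gates. For a gate with inputs $y,y'$ and proposed value $z$, the expression $yy'+(3-2y-2y')(1-z)$ is zero if $z$ is correct and at least 1 otherwise. Let $\operatorname{pen}(s,w)$ be the sum of these expressions. Reading $o_1,\dots,o_4$ as coordinates of $w$, define
$$
P=\varepsilon\,(o_1-3\operatorname{pen})+\tau(o_2-o_3)+\chi o_4.
$$
The absolute values of its nonconstant coefficients sum to at most $(36m+2)\varepsilon\le\kappa$. The correct $w$ gives $P\ge-\varepsilon/2$, while any other gives $P\le-3\varepsilon/2$. So the correct $w$ is the maximizer. Adding the products of Lemma EC.1 completes the instance.

The instance is regular. Every $\beta_i$ stays in $[0.7\ln B,\,1.3\log_2B]\subset(1,4)$. Cross-price coefficients are nonnegative. They sum to at most $2.6\log_2\mu<1/2$ for a logic product, and to $O(n\zeta)$ for a checker.

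For a signal $s$, let $\mathbf p(s)$ give the checkers their low price and maximize the total nominal revenue of the logic products. A checker's high price only reduces its own revenue, and logic prices affect only logic products. Hence, in every standard scenario, $\mathbf p(s)$ is optimal among price vectors with signal $s$. Its revenue is
$$
c_1+\sum_{k=1}^3\big[\mathcal K(a^k,S^k)-\ell|a^k|\big]+\varepsilon o_1(s)+\tau h(s)+\chi o_4(s),\tag{6}
$$
where $c_1=c_0+6nr$. Define
$$
V=c_1+3\varphi(n)+\varepsilon.
$$

**Step 5: Nature's best response.**

**Lemma EC.2.** *Suppose the firm plays $\mathbf p(s)$, where either $s=\mathbf 1$ or $s$ has a balanced distribution. Then every standard scenario minimizes expected revenue over $\mathcal U$.*

*Proof.* We find $\psi>0$ such that, for each product, the standard choice of deviations minimizes
$$
\text{its expected revenue}+\psi\cdot(\text{its number of deviations}).\tag{7}
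$$
Summing over products proves the lemma, because a standard scenario uses exactly $\Gamma$ deviations. Let $\bar a\in\{1/2,1\}$ be the mean of a signal bit.

*Checkers.* A checker has its low price. Its revenue can be reduced only by lowering its intercept, lowering a nonzero cross-price coefficient, or raising its own-price coefficient when $\sigma=1$.

Suppose first that the intercept and own-price coefficient take their standard values, and that $j$ cross-price coefficients are lowered. The bits $a_1,\dots,a_{2n}$ of the block are exchangeable and have a constant sum. So the expected revenue is
$$
f(j)=K'\,\mathbb E\prod_{i\le j}\xi_i,\qquad \xi_i=\omega^{-3(\sigma+a_i)}\le1,
$$
where $K'=K(1+O(n\zeta))$ does not depend on $j$. By exchangeability,
$$
f(j)-2f(j+1)+f(j+2)=K'\,\mathbb E\Big[(1-\xi_{j+1})(1-\xi_{j+2})\prod_{i\le j}\xi_i\Big]\ge0.
$$
Thus $f$ is convex. With $\psi=f(n)-f(n+1)$, the quantity $f(j)+\psi j$ is minimized at $j=n$. By (4),
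$$
\psi=3\zeta K(\sigma+\bar a)(1+O(n\zeta))=\tfrac6{17}\,\ell\,(\sigma+\bar a)(1+O(n\zeta)).
$$
Since $\frac6{17}(1-\lambda)>0.238$, for large $L$ we have
$$
0.23\,r(\sigma+\bar a)\le\psi\le1.\tag{8}
$$

Omitting the deviation of the intercept multiplies revenue by $A^{0.3}>1.7$. When $\sigma=1$, omitting that of the own-price coefficient multiplies it by $B^{0.3}=1.728$. Any such omission adds $\Omega(1/\zeta)$ to revenue and saves at most $2\psi$ in total. So the standard choice minimizes (7).

*Signals.* The only nonzero parameter of a signal is its own-price coefficient. With $\theta=B^{-0.3}=(5/6)^3$, raising it reduces expected revenue by
$$
r\big[(1-\bar a)(1-\theta^\sigma)+\bar a\lambda(1-\theta^{\sigma+1})\big].
$$
In all four cases, this is less than the lower bound in (8):

| $(\sigma,\bar a)$ | $(0,\frac12)$ | $(0,1)$ | $(1,\frac12)$ | $(1,1)$ |
|---|---|---|---|---|
| Reduction is at most | $0.07r$ | $0.14r$ | $0.32r$ | $0.22r$ |
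| $\psi$ is at least | $0.115r$ | $0.23r$ | $0.345r$ | $0.46r$ |

So making no deviation minimizes (7).

*Logic products.* The entire nominal revenue of each is below $2^{-16}<\psi$, so again no deviation is best. ∎

We can now evaluate the two kinds of strategy using (6). For $s=\mathbf 1$, the worst-case revenue is $c_1+3\varphi(2n)+\varepsilon+\chi=V$, which proves (i). For a balanced distribution, symmetry gives $\mathbb E\,\mathcal K(a^k,S^k)-\ell n=\varphi(n)$ for each fixed $S^k$. The worst-case revenue is therefore $V+\tau\mathbb Eh$, which proves (ii).

**Step 6: Encoding $g$ in nature's strategy.** Regard $\mathcal K$ as an $\mathcal A\times\mathcal A$ matrix, and let $\rho=\omega^{-3/2}$. For $a,S\in\mathcal A$, the Hamming distance from $a$ to the complement of $S$ is $2|a\cap S|$. After its columns are permuted by complementation, $\mathcal K$ is therefore $K\omega^{10n}$ times a principal submatrix of
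$$
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{\otimes2n}.
$$
This tensor power is positive definite, with least eigenvalue $(1-\rho)^{2n}\ge\zeta^{2n}$. Hence the least singular value of $\mathcal K$ is at least $\zeta^{2n}$.

Let $\Delta$ solve $\mathcal K\Delta=\tau g$. The column sums of $\mathcal K$ are equal and positive, and $g$ sums to zero, so $\Delta$ sums to zero. Using $|\mathcal A|\le4^n$,
$$
|\mathcal A|\,\|\Delta\|_\infty\le|\mathcal A|^{3/2}\,\tau\,\zeta^{-2n}\le8^n\zeta^{2n}\le\zeta^2.
$$
Thus $1/|\mathcal A|+\Delta(S)$ is a probability distribution on $\mathcal A$. Let $Q$ draw $S^1,S^2,S^3$ independently from it and select the corresponding standard scenario.

Compared with uniform $S$, the expected revenue of a checker changes by $\sum_S\Delta(S)\mathcal K(a,S)$. This change equals $\tau g(a)$ for $a\in\mathcal A$. It is zero for $a=\mathbf 1$, since $\mathcal K(\mathbf 1,S)$ is constant. For every $a\in\{0,1\}^{2n}$ it is $O(\zeta^2K)=O(\zeta)$, and so at most $\varepsilon/12$.

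Now take the expectation of (6) under $Q$. For a test it is $V+\tau(h(s)+\sum_kg(a^k))$. For $s=\mathbf 1$ it is $V$. For any other $s$, (5) bounds it by
$$
c_1+3\varphi(n)+\varepsilon/4+\varepsilon/4<V.
$$
No price vector with signal $s$ does better than $\mathbf p(s)$ in a standard scenario, so (iii) follows. ∎

### EC.1.4. Proof of Theorem 1

*Membership.* RRPO is a linear program with exponentially many variables and constraints, whose coefficients are rationals of polynomial length. It can be solved in exponential time. So can DRPO, by enumeration.

*Hardness.* Consider the instance of Proposition 2. Lemma 1(a) and Proposition 2(iii) give the following fact.

> (∗) If the clauses appearing in the signals used by a strategy can be satisfied simultaneously, then the strategy has worst-case revenue at most $V$.

A single clause is satisfiable, so (∗) and Proposition 2(i) give $Z^*_{\rm DR}=V$. If $\Phi$ is satisfiable, (∗) gives $Z^*_{\rm RR}=V$. If $\Phi$ is Horn and unsatisfiable, Lemma 1(b) and Proposition 2(ii) give $Z^*_{\rm RR}>V$.

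It remains to recall why unsatisfiability of these Horn formulas is EXP-hard. Take a deterministic exponential-time Turing machine and an input. Use one variable for each time, tape cell and possible cell content, where the content records the state if the head is present. Positive unit clauses specify the initial configuration. The contents of three adjacent cells imply the next content of the middle cell, and an auxiliary variable splits each such implication into two Horn clauses with three literals. Negative unit clauses forbid the accepting state.

Forward chaining derives exactly the cell contents of the computation, so the formula is unsatisfiable exactly when the machine accepts. A circuit recognizing its clauses can be built in polynomial time. Since EXP is closed under complement, both problems in the theorem are EXP-hard. ∎

### EC.1.5. Proof of Theorem 2

*Part (a).* Take a deterministic polynomial-space machine and an input, and use one variable per configuration. Assert the initial configuration, let each configuration imply its successor, and forbid accepting configurations. This Horn formula has at most two literals per clause and is unsatisfiable exactly when the machine accepts.

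By (∗), Lemma 1(b) and Proposition 2, rejection gives $Z^*_{\rm RR}=V$, while acceptance gives $Z^*_{\rm RR}\ge V+\tau8^{-n}$. The number $V$ is known, and $\log(8^n/\tau)$ is polynomially bounded. Polynomially many bits of $Z^*_{\rm RR}$ therefore decide acceptance.

*Part (b).* Let $J=2^{n-3}$, and take the formula
$$
X_1,\qquad X_j\to X_{j+1}\quad(1\le j<J),\qquad\neg X_J.
$$
It is unsatisfiable, so the instance is randomization-receptive. Every proper subset of its clauses is satisfiable, and each signal involves at most one clause. By (∗), a strategy that beats $V$ uses more than $2^{n-3}$ price vectors.

It remains to count products. Counting ones, comparing strings and incrementing a binary number all have circuits of size $O(n)$. Hence $m=O(n)$, and Lemma EC.1 uses $O(n)$ logic products before the sinks are split. By the Hilbert–Waring theorem, every positive integer is a sum of a bounded number of tenth powers. Applying this to $ef^9$ in Step 1 splits each sink into $O(1)$ copies. Thus $6n\le I=O(n)$. ∎

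### EC.1.6. Proof of Theorem 3

Apart from the notation of Section 3, symbols in this proof are local.

**The protocol.** We use the interactive proof of Shen (1992) in the following form. For a quantified Boolean formula $\Psi$ there are polynomially bounded, efficiently computable integers $D,d\ge1$ with the properties below, for any polynomially bounded prime $q>d$.

A *transcript* is a sequence $(f_1,r_1,\dots,f_D,r_D)$, where $r_k\in\mathbb F_q$ and $f_k\in\mathbb F_q[X]$ has degree at most $d$. Whether a transcript is *accepting* is decidable in polynomial time. For each $k$ and each $r_{<k}=(r_1,\dots,r_{k-1})$ there is an *honest polynomial* $f_k^*[r_{<k}]$ of degree at most $d$, and the following hold.

- **(P1)** If $\Psi$ is true, the transcript with honest polynomials is accepting for all $r_1,\dots,r_D$.
- **(P2)** If $\Psi$ is false, every accepting transcript has a *lucky round* $k$, in which $f_k\ne f_k^*[r_{<k}]$ but the two polynomials agree at $r_k$.

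Property (P2) is the usual soundness argument. The verifier's running claim is false at the start and is checked directly at the end. The first round after which it is true is lucky.

Choose a prime $q\in[4dD,8dD]$ and a multiple $t$ of $8D$, to be fixed at the end. Put
$$
\eta=\frac1{2tD},\qquad \theta=q\ln\Big(1+\frac1{qD}\Big)\in\Big[\frac1{2D},\frac1D\Big],\qquad \Theta=e^{\theta t/(8D)},\qquad H=2D\Theta^6.
$$
Both $e^{\theta/q}$ and $\Theta$ are rational.

**The instance.** Give every product $B_i=2$, so that its own price does not affect its own revenue. By (1), its revenue can then be any function $c\prod_{j\ne i}C_{ij}^{x_j}$ with positive rational data: take $A_i=c\,2^\sigma\prod_jC_{ij}^{-\sigma}$.

There are $m=tD(q+q^2)$ *bet* products, each with constant revenue 1. Their price bits are $g_{c,k,\rho}$ and $y_{c,k,\rho,v}$, for $c\in[t]$, $k\in[D]$ and $\rho,v\in\mathbb F_q$. Let $x$ be the vector of these bits. There are $D+1$ further products, whose revenues $W_0,\dots,W_D$ depend only on $x$ and the scenario.

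Each $t$-tuple of accepting transcripts $(f_{c,k},r_{c,k})$ defines a scenario. Writing $Y_{c,k}(\rho)=y_{c,k,\rho,f_{c,k}(\rho)}$, let
$$
G_{c,k}=\big(q(1-\eta)\big)^{g_{c,k,r_{c,k}}}\prod_{\rho\ne r_{c,k}}\eta^{\,g_{c,k,\rho}},\qquad
T_{c,k}=\exp\Big(\theta\Big[Y_{c,k}(r_{c,k})-\frac1q\sum_\rho Y_{c,k}(\rho)\Big]\Big).
$$
The revenues in this scenario are
$$
W_0=2D\Theta\,2^{-|x|},\qquad W_k=\prod_{c=1}^t\Big(T_{c,k}\prod_{l<k}G_{c,l}\Big)\quad(k\in[D]).
$$
We add two special scenarios, both with $W_1=\dots=W_D=1$. The first has $W_0=H^{1-|x|}$, and the second has $W_0=2D\Theta H^{|x|}$.

All these revenues have the required product form. Each leading constant and each $C_{ij}$ takes one of a bounded number of rational values, determined by the scenario in polynomial time.

To represent $\mathcal U$, let $\mathbf z$ contain a description of the scenario, indicators of these values, a bit fixed to 1, and the gate values of a circuit that checks the description and the indicators. Linear inequalities enforce the gates and acceptance. The logarithm of every multiplier, including $A_i$, is linear in $\mathbf z$. So $\mathcal U$ is binary-representable.

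**The deterministic value.** Let $V=m+D+2D\Theta$. The vector $x=0$ earns exactly $V$ in every scenario except the first special one, where it earns at least $V$. Every $x\ne0$ earns at most $m+D+1<V$ in the first special scenario. Hence $Z^*_{\rm DR}=V$.

**If $\Psi$ is true.** Let nature draw all $r_{c,k}$ independently and uniformly, and use the honest polynomials. By (P1), this is a distribution on $\mathcal U$. Fix $x$.

If none of the bits $g_{c,k,\cdot}$ is 1, then $G_{c,k}=1$. If $j\ge1$ of them are, then, since $\eta\le1/2$,
$$
\mathbb EG_{c,k}\le j\eta^{j-1}(1-\eta)+\eta^j\le1.
$$
Given the earlier challenges, $f_{c,k}$ is fixed and $r_{c,k}$ is uniform. Hoeffding's lemma then bounds the conditional mean of $T_{c,k}$ by $e^{\theta^2/8}$. By independence,
$$
\mathbb EW_k\le e^{\theta^2t/8}\le\Theta.
$$
Every $x\ne0$ therefore earns at most $m+2D\Theta\le V$ in expectation, and $x=0$ earns $V$. Thus $Z^*_{\rm RR}=V$.

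**If $\Psi$ is false.** Let the firm play $x=0$ with probability 1/2. Otherwise it draws independent uniform guesses $\hat r_{c,k}\in\mathbb F_q$ and sets
$$
g_{c,k,\rho}=\mathbb I\{\rho=\hat r_{c,k}\},\qquad y_{c,k,\rho,v}=\mathbb I\{v=f_k^*[\hat r_{c,<k}](\rho)\}.
$$
In either special scenario, this strategy earns at least $H/2$.

Now fix a scenario given by accepting transcripts. By (P2), some round $k$ is lucky in at least $t/D$ of them. With probability $\frac12q^{-t(k-1)}$, the firm makes guesses and all its guesses before round $k$ are correct. On that event,
$$
\prod_c\prod_{l<k}G_{c,l}=\big(q(1-\eta)\big)^{t(k-1)}\ge\tfrac12q^{t(k-1)}.
$$
On the same event, $Y_{c,k}(\rho)$ indicates that $f_{c,k}$ agrees with the honest polynomial at $\rho$. If the two polynomials are equal, then $T_{c,k}=1$. Otherwise they agree on at most $d$ points. In that case $\ln T_{c,k}\ge-\theta d/q$, and $\ln T_{c,k}\ge\theta(1-d/q)$ if the round is lucky. Since $q\ge4dD$,
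$$
\prod_cT_{c,k}\ge\exp\Big(\theta t\Big(\frac1D-\frac dq\Big)\Big)\ge\Theta^6.
$$
It follows that $\mathbb EW_k\ge\Theta^6/4$. Hence $Z^*_{\rm RR}\ge\Theta^6/4$, and
$$
\frac{Z^*_{\rm RR}}{Z^*_{\rm DR}}\ge\frac{\Theta^5}{4(m+3D)}\ge\frac{\exp\big(5t/(16D^2)\big)}{4(m+3D)}.
$$
The number of products $I=m+D+1$ is at most $t$ times a polynomial in $|\Psi|$. For fixed $\delta$, taking $t$ to be a sufficiently large polynomial in $|\Psi|$ makes this ratio exceed $2^{I^{1-\delta}}$. The reduction then runs in polynomial time, and deciding whether $\Psi$ is true is PSPACE-complete. ∎
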